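\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt,topsep=2pt}
\setlist[itemize]{itemsep=1pt,topsep=2pt}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\Prox}{Prox}
\let\leq\leqslant
\let\geq\geqslant

\title{A short proof that FISTA minimizes,\\ whether or not a minimizer exists}
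\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bauschke, Bui, and Wang proved that, for every admissible parameter sequence,
the lower limit of the function values along FISTA is the infimum of the
objective, attained or not. We prove this in a few lines, with no case
distinction and no lemma on series, by measuring the function values in the
usual energy from a freely chosen level. The same device gives short proofs of
their other three main theorems. It also shows that the lower limit is a limit,
which answers their first open problem.
\end{abstract}

\section{Introduction}

Throughout, $\HH$ denotes a real Hilbert space, with inner product
$\scal{\cdot}{\cdot}$ and norm $\norm{\cdot}$. Our standing hypotheses are those
of Bauschke, Bui, and Wang \cite[Assumptions~1.1 and~4.1]{BBW}.

\begin{assumption}\label{a:standing}\
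\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item $f\colon\HH\to\RR$ is convex and has a $\beta$-Lipschitz gradient, where
$\beta>0$, and $0<\gamma\leq1/\beta$.
\item $g\colon\HH\to\left]-\infty,+\infty\right]$ is a proper lower
semicontinuous convex function.
\item $(\tau_n)_{n\geq1}$ is an increasing sequence in $\left[1,+\infty\right[$
with $\rho_n:=\tau_n^2-\tau_{n+1}(\tau_{n+1}-1)\geq0$ for every $n$.
\end{enumerate}
\end{assumption}

In \cite{BBW}, the condition $\rho_n\geq0$ is written in the equivalent form
$\tau_{n+1}\leq(1+\sqrt{1+4\tau_n^2})/2$. Put
\[
h:=f+g\qquad\text{and}\qquad
T:=\Prox_{\gamma g}\circ(\mathrm{Id}-\gamma\nabla f).
\]
To minimize $h$, Beck and Teboulle \cite{BT}, building on Nesterov \cite{Nes},
proposed the following method.

\begin{algorithm}[FISTA]\label{alg:fista}
Starting from $y_1=x_0\in\HH$, compute, for $n=1,2,\ldots$,
\[
x_n:=Ty_n,\qquad y_{n+1}:=x_n+\frac{\tau_n-1}{\tau_{n+1}}(x_n-x_{n-1}).
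\]
\end{algorithm}

The central result of \cite{BBW}, Theorem~5.3 there, says that
$\varliminf h(x_n)=\inf h$ with no further hypothesis: $\Argmin h$ may be empty,
and $\inf h$ may be $-\infty$.

\emph{Our purpose is to show that this theorem takes no more work than the
textbook estimate for problems that have a solution.}

The textbook energy measures distances from a point $z$ and function values from
$h(z)$. We keep $z$, but measure function values from an independent level $c$.
If the values $h(x_n)$ stayed above a level $c>h(z)$, the resulting energy would
be nonnegative and would lose at least $c-h(z)$ at every step. That is
impossible, and this is the whole proof. The \textbf{main results} below
correspond to different choices of $c$.
\begin{itemize}
\item Theorem~\ref{t:main} is \cite[Theorem~5.3]{BBW}; here
$c=\inf_{n\geq m}h(x_n)$.
\item Theorem~\ref{t:fast} is \cite[Theorem~5.5]{BBW}, on linearly growing
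parameters; here $c=\inf h$.
\item Theorem~\ref{t:limit} goes beyond \cite{BBW}: one always has
$h(x_n)\to\inf h$. Here $c$ is the limit of
$h(x_n)+(2\gamma)^{-1}\norm{x_n-x_{n-1}}^2$. Together with
Corollary~\ref{c:bounded}, it contains \cite[Theorem~5.10]{BBW}.
\item Theorem~\ref{t:mfista} is \cite[Theorem~6.1]{BBW}, on the monotone variant
MFISTA.
\end{itemize}

We compare with earlier work. The only previous proof of Theorem~\ref{t:main}
known to us is the one in \cite{BBW}. Like ours, it argues by contradiction from
a one-step inequality. It works at the level $c=h(z)$, however, and then needs
separate arguments for unbounded and for bounded parameters; the second rests on
two lemmas on series \cite[Lemmas~2.2 and~2.3]{BBW}. The case distinction and
both lemmas disappear here. The original proof of Theorem~\ref{t:fast} uses a
second energy and a divergent series \cite[Lemmas~5.2 and~2.1]{BBW} for
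asymptotic regularity, and a further computation for boundedness. We read off
both properties from one bound. No result of \cite{BBW} is used in our proofs.

The tools are not ours. The energy with $c=h(z)$ is due to Beck and Teboulle
\cite{BT}. Deriving its one-step inequality by testing at a convex combination
is standard; see Tseng \cite{Tseng} and Chambolle and Dossal \cite{CD}. Tseng
already compares the best value found with the value at an arbitrary point, for
linearly growing parameters. We borrow the convex hull argument in
Theorem~\ref{t:fast} from Jang and Ryu \cite{JR} and Bo\c{t}, Fadili, and Nguyen
\cite[Remark~3(iii)]{BFN}, who use it when a minimizer exists. The conclusion
$h(x_n)\to\inf h$ was known when $\rho_n\equiv0$ (see \cite{VSBV} and
\cite[Proposition~5.8]{BBW}) and in the settings of
\cite[Theorems~5.5 and~5.10]{BBW}. See \cite[Theorem~2.3]{ACPR} for a
continuous-time counterpart and \cite{Sak} for divergence rates when $g=0$ and
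$\inf h=-\infty$. Our contributions are the use of the free level and
Theorem~\ref{t:limit}, which we have not found in the literature.

Section~\ref{s:aux} recalls two classical facts, and Section~\ref{s:step} treats
a single step. FISTA and MFISTA occupy Sections~\ref{s:fista}
and~\ref{s:mfista}, and Section~\ref{s:open} returns to the open problems of
\cite{BBW}. The complete proof of Theorem~\ref{t:main} consists of
Section~\ref{s:step} and the opening of Section~\ref{s:fista}. Notation follows
\cite{BC}; in particular, ``increasing'' and ``decreasing'' are not meant
strictly.

\section{Auxiliary results}\label{s:aux}

The following facts serve only for the statements about cluster points and
little-o rates.

\begin{lemma}\label{l:cluster}
Let $(x_n)$ be any sequence in $\HH$ with $h(x_n)\to\inf h$. Then:
\begin{enumerate}
\item all weak sequential cluster points of $(x_n)$ minimize $h$;
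\item if $(x_n)$ has a bounded subsequence, then $\Argmin h\neq\varnothing$;
\item if $\Argmin h=\varnothing$, then $\norm{x_n}\to+\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
A lower semicontinuous convex function is weakly sequentially lower
semicontinuous \cite[Theorem~9.1]{BC}, whence (i). Bounded sequences have weakly
convergent subsequences \cite[Lemma~2.45]{BC}, whence (ii) and its
contrapositive (iii).
\end{proof}

\begin{lemma}\label{l:small}
If $\mu_n\downarrow0$, $a_n\geq0$, and $\sum_na_n\mu_n<+\infty$, then
$\mu_n\sum_{k=1}^na_k\to0$.
\end{lemma}

\begin{proof}
For $n>m$ we have
$\mu_n\sum_{k\leq n}a_k\leq\mu_n\sum_{k\leq m}a_k+\sum_{k>m}a_k\mu_k$.
Let $n\to+\infty$, then $m\to+\infty$.
\end{proof}

\section{One-step results}\label{s:step}

\begin{lemma}[Beck--Teboulle {\cite[Lemma~2.3]{BT}}]\label{l:key}
For all $y,w\in\HH$,
\begin{equation}\label{e:key}
h(Ty)+\frac{\norm{Ty-w}^2}{2\gamma}\leq h(w)+\frac{\norm{y-w}^2}{2\gamma}.
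\end{equation}
In particular, $Ty\in\dom h$.
\end{lemma}

\begin{proof}
Write $x=Ty$. The descent lemma \cite[Lemma~2.64]{BC}, the convexity of $f$, and
the inclusion $\gamma^{-1}(y-x)-\nabla f(y)\in\partial g(x)$ give, respectively,
\begin{align*}
f(x)&\leq f(y)+\scal{\nabla f(y)}{x-y}+(2\gamma)^{-1}\norm{y-x}^2,\\
f(y)&\leq f(w)+\scal{\nabla f(y)}{y-w},\\
g(x)&\leq g(w)+\scal{\gamma^{-1}(y-x)-\nabla f(y)}{x-w}.
\end{align*}
Add these and use $\norm{y-x}^2+2\scal{y-x}{x-w}=\norm{y-w}^2-\norm{x-w}^2$.
\end{proof}

\begin{lemma}[one step, measured from the level $c$]\label{l:step}
Let $x,z\in\dom h$, $y\in\HH$, $\tau\geq1$, and $c\in\RR$. Put
$p:=\tau y-(\tau-1)x$ and $p_+:=\tau Ty-(\tau-1)x$. Then
\[
\tau^2\big(h(Ty)-c\big)+\frac{\norm{p_+-z}^2}{2\gamma}
\leq\tau(\tau-1)\big(h(x)-c\big)+\frac{\norm{p-z}^2}{2\gamma}
-\tau\big(c-h(z)\big).
\]
\end{lemma}

\begin{proof}
Take $w=(1-1/\tau)x+z/\tau$ in \eqref{e:key}, subtract $c$, and multiply by
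$\tau^2$. We have $\tau(Ty-w)=p_+-z$ and $\tau(y-w)=p-z$, while
$\tau(h(w)-c)\leq(\tau-1)(h(x)-c)+(h(z)-c)$ by convexity.
\end{proof}

\section{FISTA}\label{s:fista}

In this section $(x_n)$ comes from Algorithm~\ref{alg:fista}. Given a point
$z\in\dom h$ and a level $c\in\RR$, define, for $n\geq1$,
\begin{equation}\label{e:def}
p_n:=\tau_nx_n-(\tau_n-1)x_{n-1},\qquad
E_n:=\tau_n^2\big(h(x_n)-c\big)+\frac{\norm{p_n-z}^2}{2\gamma}.
\end{equation}
The update of $y_{n+1}$ says that $\tau_{n+1}y_{n+1}-(\tau_{n+1}-1)x_n=p_n$.
So Lemma~\ref{l:step} with $(x,y,\tau)=(x_n,y_{n+1},\tau_{n+1})$ reads
\begin{equation}\label{e:level}
\boxed{\;E_{n+1}\leq E_n-\rho_n\big(h(x_n)-c\big)-\tau_{n+1}\big(c-h(z)\big).\;}
\end{equation}

\begin{theorem}[{\cite[Theorem~5.3]{BBW}}]\label{t:main}
For every $m\geq1$,
\[
\inf_{n\geq m}h(x_n)=\lim_n\min_{1\leq k\leq n}h(x_k)
=\varliminf_nh(x_n)=\inf h.
\]
\end{theorem}

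\begin{proof}
Suppose that $c:=\inf_{n\geq m}h(x_n)>\inf h$. Then $c$ is real and some $z$
satisfies $h(z)<c$. By \eqref{e:def} and \eqref{e:level},
\[
(\forall n\geq m)\qquad 0\leq E_{n+1}\leq E_n-\big(c-h(z)\big),
\]
which is impossible. Thus $\inf_{n\geq m}h(x_n)=\inf h$ for every $m$. Taking
$m=1$ and letting $m\to+\infty$ gives the other two equalities.
\end{proof}

\begin{remark}\label{r:mono}
This proof used $\tau_n\geq1$ and $\rho_n\geq0$, but not the monotonicity of
$(\tau_n)$. Note also that the terms containing $c$ cancel in \eqref{e:level},
so that \eqref{e:level} is a rearrangement of the classical inequality. What the
level does is expose a decrement that is hidden when $c=h(z)$.
\end{remark}

Next we take $c=\inf h$. Item (iv) below collects items (iv)--(vi) of the
original statement.

\begin{theorem}[{\cite[Theorem~5.5]{BBW}}]\label{t:fast}
Assume that $\inf h>-\infty$ and $\kappa:=\sup_n(n/\tau_n)<+\infty$. For
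$z\in\dom h$, put $b_z:=\tau_1^2(h(x_1)-h(z))+(2\gamma)^{-1}\norm{p_1-z}^2$.
Then:
\begin{enumerate}
\item For all $z\in\dom h$ and $n\geq1$,
\[
\tau_n^2\big(h(x_n)-h(z)\big)+(2\gamma)^{-1}\norm{p_n-z}^2
\leq b_z+\kappa\tau_n^2\big(h(z)-\inf h\big),
\]
and so $h(x_n)-h(z)\leq b_z/\tau_n^2+\kappa(h(z)-\inf h)$.
\item $h(x_n)\to\inf h$.
\item $x_n-x_{n-1}\to0$.
\item The three conclusions of Lemma~\ref{l:cluster} hold.
\item If $z\in\Argmin h$, then $h(x_n)-\min h\leq\kappa^2b_z/n^2$ for all
$n\geq1$, and both $(x_n)$ and $(\tau_n(x_n-x_{n-1}))$ are bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z\in\dom h$, $c:=\inf h$, and $\varepsilon:=h(z)-c\geq0$. Then
$E_1=b_z+\varepsilon\tau_1^2$, and \eqref{e:level} gives
$E_{k+1}\leq E_k+\varepsilon\tau_{k+1}$. Hence, for $1\leq k\leq n$,
\begin{equation}\label{e:bound}
0\leq E_k\leq b_z+\varepsilon(\tau_1^2+n\tau_n)
\leq B_n:=b_z+(1+\kappa)\varepsilon\tau_n^2 .
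\end{equation}
Taking $k=n$ and subtracting $\varepsilon\tau_n^2$ proves (i).

By \eqref{e:bound}, the closed ball with centre $z$ and radius
$R_n:=\max\{\norm{x_0-z},\sqrt{2\gamma B_n}\}$ contains $x_0,p_1,\ldots,p_n$.
Since $x_k=(1-1/\tau_k)x_{k-1}+p_k/\tau_k$, it also contains $x_1,\ldots,x_n$.
Therefore
\begin{equation}\label{e:three}
h(x_n)-\inf h\leq B_n/\tau_n^2,\qquad \norm{x_n-z}\leq R_n,\qquad
\tau_n\norm{x_n-x_{n-1}}=\norm{p_n-x_{n-1}}\leq2R_n.
\end{equation}
As $\tau_n\geq n/\kappa\to+\infty$, we have
$B_n/\tau_n^2\to(1+\kappa)\varepsilon$ and
$R_n/\tau_n\to\sqrt{2\gamma(1+\kappa)\varepsilon}$. We may choose $z$ so that
$\varepsilon$ is arbitrarily small, which proves (ii) and (iii), and (iv)
follows from (ii). If $z\in\Argmin h$, then $B_n=b_z$ and $R_n$ is constant, so
\eqref{e:three} gives (v).
\end{proof}

In fact, items (ii)--(iv) need no growth condition. To prove this, put
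\[
v_n:=(2\gamma)^{-1}\norm{x_n-x_{n-1}}^2\qquad\text{and}\qquad
\sigma_n:=h(x_n)+v_n.
\]
Since $0\leq(\tau_n-1)/\tau_{n+1}\leq1-1/\tau_n<1$, inequality \eqref{e:key}
with $(y,w)=(y_{n+1},x_n)$ yields $\sigma_{n+1}\leq h(x_n)+(1-1/\tau_n)v_n$,
that is,
\begin{equation}\label{e:descent}
v_n\leq\tau_n(\sigma_n-\sigma_{n+1}).
\end{equation}
This descent property is well known; see \cite{CD} and
\cite[Proposition~3]{AC}.

\begin{theorem}\label{t:limit}
Under Assumption~\ref{a:standing} alone, $\sigma_n\downarrow\inf h$ and
$h(x_n)\to\inf h\in\left[-\infty,+\infty\right[$. Consequently, the conclusions
of Lemma~\ref{l:cluster} hold, and $x_n-x_{n-1}\to0$ whenever $\inf h>-\infty$.
\end{theorem}

\begin{proof}
Put $s_n:=\tau_1^2+\sum_{k=2}^n\tau_k\geq n$. From (A3) we get
\begin{equation}\label{e:tau}
\tau_n^2\leq s_n,\qquad \rho_n\leq\tau_n,\qquad \tau_{n+1}\leq\tau_n+1.
\end{equation}
Indeed, the first inequality follows by summing
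$\tau_{k+1}^2-\tau_k^2\leq\tau_{k+1}$, the second from
$\tau_n(\tau_n-1)\leq\tau_{n+1}(\tau_{n+1}-1)$, and the third from
$(\tau_{n+1}-1)^2\leq\tau_{n+1}(\tau_{n+1}-1)\leq\tau_n^2$.

By \eqref{e:descent}, $(\sigma_n)$ decreases to a limit $c$. Because
$\inf h\leq h(x_n)\leq h(x_n)+v_n=\sigma_n$, every assertion follows once we
know that $c=\inf h$. Suppose not. Then $c$ is real, and we can choose $z$ with
$\varepsilon:=c-h(z)>0$. For every $k$ we have $c-h(x_k)\leq v_k$, and thus, by
\eqref{e:descent} and \eqref{e:tau},
\[
E_k\geq-s_kv_k\qquad\text{and}\qquad
\rho_k\big(c-h(x_k)\big)\leq\tau_kv_k\leq s_k(\sigma_k-\sigma_{k+1}).
\]
For $n>m$, summing \eqref{e:level} from $m$ to $n-1$ and using $s_k\leq s_n$
therefore gives
\[
-s_nv_n\leq E_n\leq E_m+s_n(\sigma_m-c)-\varepsilon(s_n-s_m).
\]
As in the usual proof of Kronecker's lemma, divide by $s_n$, let
$n\to+\infty$, and then let $m\to+\infty$. The result is
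$\varliminf v_n\geq\varepsilon$. Since $\tau_n\leq\tau_1+n$, it follows that
$\sum_nv_n/\tau_n=+\infty$. But \eqref{e:descent} bounds this sum by
$\sigma_1-c$, a contradiction.
\end{proof}

Theorem~\ref{t:limit} includes items (i), (ii)(b), (iii), and (iv) of
\cite[Theorem~5.10]{BBW}. Here are the remaining ones; the rate
$\mathrm{o}(1/n)$ goes back to Attouch and Cabot \cite{AC}.

\begin{corollary}\label{c:bounded}
Assume that $\tau_\infty:=\sup_n\tau_n<+\infty$.
\begin{enumerate}
\item If $\inf h>-\infty$, then $\sum_n\norm{x_n-x_{n-1}}^2<+\infty$.
\item If $\Argmin h\neq\varnothing$, then $h(x_n)-\min h=\mathrm{o}(1/n)$ and
$\sum_nn\norm{x_n-x_{n-1}}^2<+\infty$; in particular,
$\norm{x_n-x_{n-1}}=\mathrm{o}(1/\sqrt n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $c:=\inf h\in\RR$. By \eqref{e:descent},
$\sum_{n\geq m}v_n\leq\tau_\infty(\sigma_m-c)$ for every $m$, which proves (i).
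For $z\in\Argmin h$, summing \eqref{e:level} gives
$\sum_n\rho_n(h(x_n)-c)\leq E_1$. Since $\rho_n\to\tau_\infty\geq1$, this and
(i) show that $\sum_n(\sigma_n-c)<+\infty$. Hence
$h(x_n)-c\leq\sigma_n-c=\mathrm{o}(1/n)$ by Lemma~\ref{l:small}, and
$\sum_nnv_n=\sum_m\sum_{n\geq m}v_n\leq\tau_\infty\sum_m(\sigma_m-c)<+\infty$.
\end{proof}

\section{MFISTA}\label{s:mfista}

The monotone variant of Beck and Teboulle \cite{BTm} starts from
$y_1=x_0\in\HH$ and computes, for $n\geq1$,
\begin{equation}\label{e:mfista}
\begin{gathered}
\tilde x_n:=Ty_n,\qquad
x_n:=\begin{cases}x_{n-1},&\text{if }h(x_{n-1})\leq h(\tilde x_n),\\
\tilde x_n,&\text{otherwise},\end{cases}\\
y_{n+1}:=x_n+\frac{\tau_n}{\tau_{n+1}}(\tilde x_n-x_n)
+\frac{\tau_n-1}{\tau_{n+1}}(x_n-x_{n-1}).
\end{gathered}
\end{equation}
In this section we put $p_n:=\tau_n\tilde x_n-(\tau_n-1)x_{n-1}$ and
$v_n:=(2\gamma)^{-1}\norm{\tilde x_n-x_{n-1}}^2$, and define $E_n$ and
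$\sigma_n$ from them as before. Again
$\tau_{n+1}y_{n+1}-(\tau_{n+1}-1)x_n=p_n$. Since
$h(x_n)\leq h(\tilde x_n)<+\infty$ for every $n\geq1$, Lemma~\ref{l:step} shows
that \eqref{e:level} remains true.

\begin{theorem}[{\cite[Theorem~6.1]{BBW}}]\label{t:mfista}
Assume that $\tau_n\to+\infty$, and let $(x_n)$ be given by \eqref{e:mfista}.
Then:
\begin{enumerate}
\item $h(x_n)\downarrow\inf h$, and so the conclusions of
Lemma~\ref{l:cluster} hold.
\item $\sigma_n\downarrow\inf h$.
\item If $\inf h>-\infty$, then $\tilde x_n-x_{n-1}\to0$ and $x_n-x_{n-1}\to0$.
\item If $\Argmin h\neq\varnothing$, then
$\mu_n:=h(x_n)-\min h=\mathrm{O}(1/\tau_n^2)$. If, moreover, some
$\delta\in\left]0,1\right[$ satisfies
$\tau_{n+1}^2-\tau_n^2\leq\delta\tau_{n+1}$ for all $n$, then
$\mu_n=\mathrm{o}(1/\sum_{k=1}^n\tau_k)$ and $\mu_n=\mathrm{o}(1/\tau_n^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): The values decrease by construction, and the proof of
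Theorem~\ref{t:main} applies word for word.

(ii): The vector $\tau_{n+1}(y_{n+1}-x_n)$ is either
$\tau_n(\tilde x_n-x_{n-1})$ or $(\tau_n-1)(\tilde x_n-x_{n-1})$. As in
\cite{BBW}, inequality \eqref{e:key} with $(y,w)=(y_{n+1},x_n)$ thus gives
$\sigma_n-\sigma_{n+1}\geq(1-\tau_n^2/\tau_{n+1}^2)v_n\geq0$. Suppose that
$\sigma:=\lim\sigma_n>\inf h$. By (i), there is $\eta>0$ with $v_k\geq\eta$ for
all large $k$. For large $m$ and all $n>m$, we obtain
\[
\sigma_m-\sigma\geq\eta\sum_{k=m}^{n-1}\frac{\tau_{k+1}^2-\tau_k^2}{\tau_n^2}
=\eta\Big(1-\frac{\tau_m^2}{\tau_n^2}\Big).
\]
Letting $n\to+\infty$ and then $m\to+\infty$ yields $0\geq\eta$, a
contradiction.

(iii): By (i) and (ii), $v_n\to0$; and
$\norm{x_n-x_{n-1}}\leq\norm{\tilde x_n-x_{n-1}}$.

(iv): For $z\in\Argmin h$ and $c=\min h$, summing \eqref{e:level} gives
$\tau_n^2\mu_n+\sum_{k<n}\rho_k\mu_k\leq E_1$, which proves the first claim. For
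the others we follow \cite[Theorem~9]{AC} and \cite{BBW}. The extra hypothesis
gives $\rho_k\geq(1-\delta)\tau_k$, so $\sum_k\tau_k\mu_k<+\infty$, and
$\mu_n\sum_{k=1}^n\tau_k\to0$ by Lemma~\ref{l:small}. Finally,
$\tau_n^2\leq s_n\leq\tau_1\sum_{k=1}^n\tau_k$ by \eqref{e:tau}.
\end{proof}

\section{Open problems}\label{s:open}

Three problems are posed in \cite[Section~7]{BBW}. They now stand as follows.
\begin{enumerate}[label=\textbf{P\arabic*}]
\item asks whether $h(x_n)\to\inf h$ for FISTA. By Theorem~\ref{t:limit}, the
answer is yes. We do not know whether the monotonicity of $(\tau_n)$ can be
dropped from this statement, as it can from Theorem~\ref{t:main}
(Remark~\ref{r:mono}).
\item asks what becomes of asymptotic regularity and of the boundedness claims
in Theorem~\ref{t:fast} when $\kappa=+\infty$. Both persist. The first is part
of Theorem~\ref{t:limit}. The second is known \cite{BFN,JR}: for
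$z\in\Argmin h$ and $c=\min h$, inequality \eqref{e:level} gives $E_n\leq b_z$,
so \eqref{e:three} holds with $B_n=b_z$.
\item concerns weak convergence of the iterates when a minimizer exists, which
we have not addressed. For FISTA, see the affirmative results in
\cite{BFN,JR,Sal}.
\end{enumerate}

\begin{thebibliography}{99}
\small

\bibitem{AC} H.~Attouch and A.~Cabot, Convergence rates of inertial
forward-backward algorithms, \emph{SIAM J. Optim.} 28 (2018), 849--874.

\bibitem{ACPR} H.~Attouch, Z.~Chbani, J.~Peypouquet, and P.~Redont, Fast
convergence of inertial dynamics and algorithms with asymptotic vanishing
viscosity, \emph{Math. Program.} 168 (2018), 123--175.

\bibitem{BBW} H.~H. Bauschke, M.~N. Bui, and X.~Wang, Applying FISTA to
optimization problems (with or) without minimizers, \emph{Math. Program.} 184
(2020), 349--381. Numbering as in arXiv:1811.09313, version dated July~2, 2019.

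\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, second edition, Springer, 2017.

\bibitem{BT} A.~Beck and M.~Teboulle, A fast iterative shrinkage-thresholding
algorithm for linear inverse problems, \emph{SIAM J. Imaging Sci.} 2 (2009),
183--202.

\bibitem{BTm} A.~Beck and M.~Teboulle, Fast gradient-based algorithms for
constrained total variation image denoising and deblurring problems,
\emph{IEEE Trans. Image Process.} 18 (2009), 2419--2434.

\bibitem{BFN} R.~I. Bo\c{t}, J.~Fadili, and D.-K. Nguyen, The iterates of
Nesterov's accelerated algorithm converge in the critical regimes,
arXiv:2510.22715, 2025.

\bibitem{CD} A.~Chambolle and C.~Dossal, On the convergence of the iterates of
the ``Fast Iterative Shrinkage/Thresholding Algorithm'', \emph{J. Optim. Theory
Appl.} 166 (2015), 968--982.

\bibitem{JR} U.~Jang and E.~K. Ryu, Point convergence of Nesterov's accelerated
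gradient method: an AI-assisted proof, arXiv:2510.23513, 2025.

\bibitem{Nes} Y.~Nesterov, A method for solving the convex programming problem
with convergence rate $O(1/k^2)$, \emph{Dokl. Akad. Nauk SSSR} 269 (1983),
543--547.

\bibitem{Sak} K.~Sakabe, Nesterov's accelerated gradient for unbounded convex
functions finds the minimum-norm point in the dual space, arXiv:2602.08618,
2026.

\bibitem{Sal} S.~Salzo, The iterates of FISTA converge even under inexact
computations and stochastic gradients, arXiv:2511.12665, 2025.

\bibitem{Tseng} P.~Tseng, On accelerated proximal gradient methods for
convex-concave optimization, manuscript, 2008.

\bibitem{VSBV} S.~Villa, S.~Salzo, L.~Baldassarre, and A.~Verri, Accelerated and
inexact forward-backward algorithms, \emph{SIAM J. Optim.} 23 (2013),
1607--1633.

\end{thebibliography}
\end{document}
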